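\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\C}{\mathcal{C}}

\title{A Short Proof of a Corrected Local Feedback Equilibrium Theorem\\
for Games with Affine Dynamics and Polyhedral Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Di and Lamperski on games with smooth costs, affine dynamics and polyhedral constraints. The theorem asserts that the stagewise Newton policy around an open-loop Nash equilibrium (OLNE) is a local feedback $O(\epsilon^2)$-Nash equilibrium. As printed it is false, and we give a two-stage counterexample. The original proof relies on two further hypotheses: against the other players' feedback policies, each player's cost is locally strongly convex, and the nominal actions are optimal from the nominal state. Under these hypotheses we prove the full conclusion with one Taylor estimate on a fixed cone. Given the first hypothesis, the second is also necessary, and it can be tested in one backward pass.
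\end{abstract}

\section{Introduction}
This paper studies local feedback policies for finite-horizon dynamic games with affine dynamics and shared polyhedral constraints. The players have a nominal trajectory, and they use an affine policy to respond when the state is displaced from it by at most $\epsilon$. The question is how much one player can gain by abandoning the policy.

Di and Lamperski extended the stagewise Newton method to unconstrained games in \cite{DL19} and to constrained games in \cite{DL20}. Theorem~1 of \cite{DL20} states that the gain is $O(\epsilon^2)$ when the nominal trajectory is an open-loop Nash equilibrium (OLNE). Its proof, the only one we know of, compares the policy with two best responses, one for the true cost and one for a quadratic model. It uses Lipschitz stability of variational inequalities over perturbed polyhedra \cite{LR08}, the critical regions of parametric quadratic programs \cite{RMD}, and a telescoping sum over changes of the active set.

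Below we review the two lines of earlier work on which our treatment draws.

Open-loop and feedback Nash equilibria generally have different trajectories, as has been known since Starr and Ho \cite{SH69}; see also \cite{BO,Chiu24}. Laine et al.\ \cite{Laine23} give necessary conditions and sufficient conditions for exact feedback equilibria of constrained games. Our first-order condition is the version of their necessary conditions for a given affine policy. Gupta et al.\ \cite{Gupta25} show that the open-loop and feedback first-order conditions agree in unconstrained two-player zero-sum games.

Perturbation analysis is elementary when the feasible set does not depend on the parameter, because quadratic growth then absorbs a small change of the gradient \cite[Section~4.4]{BS}. Our Lemma~\ref{lem:approx} is a form of this standard estimate. Measuring inputs relative to a fixed feedback law is also standard, in robust model predictive control \cite{CRZ}.

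\subsection{Our Contribution}
The printed statement of \cite[Theorem~1]{DL20} cannot be proved, since it fails even for strongly convex quadratic costs (Proposition~\ref{prop:counter}). The lemmas behind it \cite[Appendix~A.5]{DL20} assume that a player's response problem is strongly convex and is solved by the nominal actions at the nominal state. The latter property does not follow from the OLNE property.

We prove the theorem under these two hypotheses, and show that under the first the second is necessary (Theorem~\ref{thm:main}). Thus, within the convexity setting of the original proof, we cover every instance in which the claim is true. The conclusion is unchanged. It holds for all players, all subgames and all feasible deviations in a fixed neighborhood, with no strict complementarity assumption.

The simplification comes from one observation. The policy keeps the active constraints tight, so the difference between a deviating trajectory and the policy's own trajectory lies in a cone that does not depend on the initial state. Completing a square then bounds the gain. No best response is constructed, no active sets are tracked, and no sensitivity theorem is used.

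\subsection{Paper Outline}
Section~\ref{sec:form} sets up the games and the equilibrium notions. Section~\ref{sec:local} states the results, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:concl} concludes. The theorems are proved in Appendix~\ref{app}.

\section{Problem Formulations and Solution Concepts}\label{sec:form}
We keep the notation of \cite{DL20}.

\subsection{Dynamic Game Formulation}
There are $N$ players and stages $k=0,\dots,T$. At stage $k$ the state is $x_k$, player $n$ plays $u_{n,k}$, the others play $u_{-n,k}$, and $u_{:,k}$ stacks all actions. A subscript $t{:}$ collects stages $t$ through $T$. Subgame $t$ starts from a given $x_t$, and the full game is subgame $0$.

\begin{problem}\label{prob:tight}
\textbf{Tightened game}\\
Given vectors $\gamma_k>0$, each player $n$ solves
\begin{align*}
\min_{u_{n,t:}}\quad & J_{n,t}=\sum_{k=t}^T c_{n,k}(x_k,u_{:,k})\\
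\text{s.t.}\quad & x_{k+1}=A_kx_k+B_ku_{:,k}+b_k, && t\le k<T,\\
& W_kx_k+S_ku_{:,k}+p_k\le-\gamma_k, && t\le k\le T.
\end{align*}
\end{problem}

The costs $c_{n,k}$ are twice continuously differentiable. Fix a feasible trajectory $\bar z=[\bar x,\bar u]$ of the full game. Superscripts $\bar a$ and $\bar i$ select the constraint rows that are active and inactive at $\bar z$.

\begin{problem}\label{prob:partial}
\textbf{Partially tightened game}\\
The costs and dynamics are those of Problem~\ref{prob:tight}, and the inequalities are
\[
W^{\bar a}_kx_k+S^{\bar a}_ku_{:,k}+p^{\bar a}_k\le-\gamma^{\bar a}_k,
\qquad
W^{\bar i}_kx_k+S^{\bar i}_ku_{:,k}+p^{\bar i}_k\le0 .
\]
\end{problem}

In both problems the inactive rows hold strictly at $\bar z$, and hence near $\bar z$.

For any vector $z=[x,u]$, whether or not it obeys the dynamics, put
\[
J_n(z)=\sum_{k=0}^T c_{n,k}(x_k,u_{:,k}).
\]
The derivatives $\nabla J_n$ and $\nabla^2J_n$ treat states and actions as independent variables. We regard a trajectory of subgame $t$ as such a vector by giving it the nominal values at stages $k<t$. On these vectors $J_n$ and $J_{n,t}$ differ by a constant. Norms are Euclidean.

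\subsection{Solution Concepts}
We write $J_{n,t}(x_t,\cdot)$ for the cost produced from $x_t$ by a profile of action sequences or of policies.

\begin{definition}
\textbf{Local open-loop Nash equilibrium}\\
The trajectory $\bar z$ is a local OLNE if, for each $n$, the sequence $\bar u_{n,0:}$ locally minimizes $J_{n,0}(\bar x_0,[u_{n,0:},\bar u_{-n,0:}])$ over feasible $u_{n,0:}$.
\end{definition}

The next definition is the conclusion of \cite[Theorem~1]{DL20} with its quantifiers written out.

\begin{definition}\label{def:fne}
\textbf{Local feedback $O(\epsilon^2)$-Nash equilibrium}\\
A policy profile $\phi$ with $\phi_{:,k}(\bar x_k)=\bar u_{:,k}$ for all $k$ is a local feedback $O(\epsilon^2)$-Nash equilibrium around $\bar z$ if there are $r,\epsilon_0,M>0$ with the following property. For all $n$, $t$, $0<\epsilon\le\epsilon_0$ and $\norm{x_t-\bar x_t}\le\epsilon$, the trajectory of $\phi$ from $x_t$ is feasible and within distance $r$ of $\bar z$, and
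\begin{equation}\label{eq:fne}
J_{n,t}(x_t,\phi_{:,t:})\le J_{n,t}(x_t,[\psi_{n,t:},\phi_{-n,t:}])+M\epsilon^2
\end{equation}
for every policy $\psi_{n,t:}$ whose resulting trajectory is feasible and within distance $r$ of $\bar z$.
\end{definition}

\section{Local Feedback Equilibrium}\label{sec:local}
We first extract the one property of the Newton gains that we need, and then state the corrected theorem.

\subsection{The Stagewise Newton Policy}
The method of \cite{DL20} expands the costs to second order at $\bar z$, imposes the active constraints as equalities, and runs the Bellman recursion. Let $\delta x_k$ and $\delta u_{:,k}$ denote displacements from $\bar z$. Stacking the gradients of the players' quadratic costs-to-go, each with respect to that player's own action, gives an affine expression $F_k\delta u_{:,k}+P_k\delta x_k+H_k$. Stage $k$ solves the linear system
\begin{equation}\label{eq:stage}
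F_k\delta u_{:,k}+P_k\delta x_k+H_k+(S_k^{\bar a})^\top\lambda_k=0,
\qquad
W_k^{\bar a}\delta x_k+S_k^{\bar a}\delta u_{:,k}=0,
\end{equation}
which the method assumes to be uniquely solvable. The solution has the form $\delta u_{:,k}=K_k\delta x_k+s_k$.\footnote{The formulas in \cite[Lemma~1]{DL20} end in $+F^{-1}P$ and $+F^{-1}H$, whereas solving \eqref{eq:stage} gives minus signs. We use the solution of \eqref{eq:stage}.}

A policy with a nonzero offset $s_k$ does not reproduce $\bar z$. Like the proof in \cite[Appendix~A.4]{DL20}, we therefore work with the policy without offsets. Since the second equation of \eqref{eq:stage} holds for all $\delta x_k$, this policy satisfies
\begin{equation}\label{eq:policy}
\phi_{:,k}(x_k)=\bar u_{:,k}+K_k(x_k-\bar x_k),
\qquad
W_k^{\bar a}+S_k^{\bar a}K_k=0 .
\end{equation}
Our theorems use nothing else about the gains. We write $K_{n,k}$ and $K_{-n,k}$ for the rows of $K_k$ that belong to player $n$ and to the others.

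\subsection{The Equilibrium Theorem}
Let $\C_n$ be the closed cone of all vectors $d=[\delta x,\delta u]$ that satisfy, at every stage,
\begin{subequations}\label{eq:cone}
\begin{align}
&\delta x_0=0,\qquad \delta x_{k+1}=A_k\delta x_k+B_k\delta u_{:,k},\label{eq:cone_dyn}\\
&\delta u_{-n,k}=K_{-n,k}\delta x_k,\label{eq:cone_others}\\
&W_k^{\bar a}\delta x_k+S_k^{\bar a}\delta u_{:,k}\le0.\label{eq:cone_act}
\end{align}
\end{subequations}
These are the feasible directions in which player $n$ can move $\bar z$ while the others follow $\phi$.

\begin{assumption}\label{ass}
\textbf{Playerwise convexity}\\
For every $n$ and every nonzero $d\in\C_n$, we have $d^\top\nabla^2J_n(\bar z)\,d>0$.
\end{assumption}

The original proof assumes more. It needs player $n$'s cost, with the dynamics and $\phi_{-n}$ substituted, to be locally strongly convex in that player's actions \cite[Appendices A.4 and A.5]{DL20}. This is the same inequality on the whole subspace defined by \eqref{eq:cone_dyn} and \eqref{eq:cone_others}. Assumption~\ref{ass} also holds whenever the stage costs have positive definite Hessians.

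\begin{theorem}\label{thm:main}
Let $\bar z$ be feasible for Problem~\ref{prob:tight}, for example an OLNE. Let $\phi$ satisfy \eqref{eq:policy}, for example with the stagewise Newton gains. Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\phi$ is a local feedback $O(\epsilon^2)$-Nash equilibrium of Problem~\ref{prob:partial} around $\bar z$.
\item[(b)] For each $n$, the sequence $\bar u_{n,0:}$ locally minimizes $J_{n,0}(\bar x_0,[u_{n,0:},\phi_{-n,0:}])$ subject to the constraints of Problem~\ref{prob:partial}.
\item[(c)] $\nabla J_n(\bar z)^\top d\ge0$ for each $n$ and all $d\in\C_n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Condition (b) is the nominal optimality hypothesis of the original proof. For $N=1$ it is the local OLNE property. For $N\ge2$ it differs from that property, because the other players react to a deviation.

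\subsection{Remarks on the Nominal Condition}
The two results of this subsection are not needed for Theorem~\ref{thm:main}. The first tests condition (c) in one backward pass. With gradients evaluated at $\bar z$ and $\omega_{n,T+1}=0$, define
\[
q_{n,k}=\nabla_uc_{n,k}+B_k^\top\omega_{n,k+1},
\qquad
\omega_{n,k}=\nabla_xc_{n,k}+A_k^\top\omega_{n,k+1}+K_k^\top q_{n,k}.
\]
Let $h_{n,k}$ consist of the entries of $q_{n,k}$, and $S^{\bar a}_{n,k}$ of the columns of $S_k^{\bar a}$, that correspond to $u_{n,k}$.

\begin{lemma}\label{lem:test}
Let $\phi$ satisfy \eqref{eq:policy}. Condition (c) holds if and only if, for all $n$ and $k$, there is $\lambda_{n,k}\ge0$ with $h_{n,k}+(S^{\bar a}_{n,k})^\top\lambda_{n,k}=0$.
\end{lemma}

\begin{proof}
The solutions $d$ of \eqref{eq:cone_dyn} and \eqref{eq:cone_others} are freely parameterized by $v_k=\delta u_{n,k}-K_{n,k}\delta x_k$. By \eqref{eq:policy}, condition \eqref{eq:cone_act} becomes $S^{\bar a}_{n,k}v_k\le0$. The recursion gives
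\[
\nabla_xc_{n,k}^\top\delta x_k+\nabla_uc_{n,k}^\top\delta u_{:,k}
=h_{n,k}^\top v_k+\omega_{n,k}^\top\delta x_k-\omega_{n,k+1}^\top\delta x_{k+1},
\]
and summing gives $\nabla J_n(\bar z)^\top d=\sum_kh_{n,k}^\top v_k$. So (c) says that, for each $n$ and $k$, $S^{\bar a}_{n,k}v\le0$ implies $h_{n,k}^\top v\ge0$. By Farkas' lemma, this implication is equivalent to the existence of $\lambda_{n,k}$.
\end{proof}

Suppose that all Newton offsets $s_k$ vanish. Then $\omega_{n,k}$ is the gradient of player $n$'s quadratic value function at $\delta x_k=0$, so $H_k$ stacks the vectors $h_{n,k}$. Hence (c) holds if, in addition, the multipliers $\lambda_k$ in \eqref{eq:stage} are nonnegative at $\delta x_k=0$. Section~\ref{sec:ex} shows that an OLNE guarantees neither zero offsets nor nonnegative multipliers.

The second result shows what the OLNE property does give. The bound holds when the other players adjust to the initial state but do not react to the deviation.

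\begin{theorem}\label{thm:ol}
Let $\bar z$ be a local OLNE of Problem~\ref{prob:tight}, and suppose that the Hessian of each $J_{n,0}(\bar x_0,u)$ with respect to $u_{n,0:}$ is positive definite at $\bar u$. Let $\phi$ satisfy \eqref{eq:policy}, and let $u^\phi$ be the action sequence that it generates from $x_t$. Then the property in Definition~\ref{def:fne} holds for Problem~\ref{prob:partial} with \eqref{eq:fne} replaced by
\[
J_{n,t}(x_t,u^\phi_{:,t:})\le J_{n,t}(x_t,[u_{n,t:},u^\phi_{-n,t:}])+M\epsilon^2 ,
\]
where the deviation is now an action sequence $u_{n,t:}$.
\end{theorem}

The proof is in Appendix~\ref{app:ol}.

\section{Examples}\label{sec:ex}
In all examples the states and actions are scalar and $\bar z=0$. Every listed constraint is active and is written in tightened form ($p_k=-\gamma_k$), so Problems~\ref{prob:tight} and~\ref{prob:partial} coincide.

\subsection{A Counterexample to the Printed Statement}

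\begin{proposition}\label{prop:counter}
There is a two-player, two-stage instance of Problem~\ref{prob:tight} with strongly convex quadratic stage costs and an OLNE $\bar z$ with the following properties. The Newton recursion at $\bar z$ is uniquely solvable and has zero offsets. Yet no continuous policy profile, including the Newton policy, is a local feedback $O(\epsilon^2)$-Nash equilibrium of Problem~\ref{prob:partial} around $\bar z$.
\end{proposition}

\begin{proof}
Let $T=1$ and abbreviate $\alpha=u_{1,0}$ and $\beta=u_{2,1}$. The dynamics and constraints are
\[
x_1=x_0+\alpha,\qquad \alpha\le0,\qquad \beta\le x_1 .
\]
The costs are $c_{n,k}=\frac12(x_k^2+\norm{u_{:,k}}^2)+\ell_{n,k}$, where
\[
\ell_{1,0}=-\alpha,\qquad \ell_{1,1}=2\beta,\qquad \ell_{2,0}=0,\qquad \ell_{2,1}=-\beta .
\]
From $x_0=0$, with $R=\frac12(u_{1,1}^2+u_{2,0}^2)$, the total costs are
\[
J_{1,0}=\alpha^2-\alpha+\tfrac12\beta^2+2\beta+R,
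\qquad
J_{2,0}=\alpha^2+\tfrac12\beta^2-\beta+R .
\]
Feasibility forces $\alpha,\beta\le0$, so $\alpha^2-\alpha\ge0$ and $\frac12\beta^2-\beta\ge0$. Thus $\bar z=0$ is an OLNE.

At stage $1$ the Newton recursion has $F_1=I$ and $S_1=[0\ \ 1]$. It returns $u_{1,1}=0$ and $\beta=x_1$, with value functions $x_1^2+2x_1$ and $x_1^2-x_1$. At stage $0$ it has $F_0=\operatorname{diag}(3,1)$ and $S_0=[1\ \ 0]$, and it returns $\alpha=u_{2,0}=0$. All offsets vanish.

Now suppose that a continuous profile $\phi$ satisfies Definition~\ref{def:fne}. From $x_0=0$ it gives player~1 the cost $0$. Let player~1 instead play $\alpha=-\epsilon$ and $u_{1,1}=0$. Player~2 plays $u_{2,0}=0$ and $\beta=\phi_{2,1}(-\epsilon)$. Feasibility of $\phi$ in subgame $1$ gives $\beta\le-\epsilon$, and continuity gives $\beta\to0$ as $\epsilon\to0$. So the deviating trajectory is feasible and tends to $\bar z$. Since $\frac12\beta^2+2\beta$ is increasing for $\beta\ge-2$, for small $\epsilon$ we get
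\[
J_{1,0}\le\epsilon^2+\epsilon+\tfrac12\epsilon^2-2\epsilon=-\epsilon+\tfrac32\epsilon^2 .
\]
This contradicts \eqref{eq:fne}.
\end{proof}

Against the Newton policy, the deviation stays within $\sqrt3\,\epsilon$ of $\bar z$. So restricting deviations to distance $O(\epsilon)$ does not rescue the statement. Neither does forbidding constraints at the last stage, since one can append a stage with $x_2=0$ and costs $\frac12(x_2^2+\norm{u_{:,2}}^2)$.

The step of \cite[Appendix~A.4]{DL20} that fails here is the claim that no player wishes to deviate in the quadratic model. The recursion treats $\alpha\le0$ as an equality, and its multiplier in \eqref{eq:stage} is $\lambda_0=-1$ at $\delta x_0=0$.

The offsets need not vanish at an OLNE either. Delete both constraints, and change two cost terms to $\ell_{1,0}=0$ and $\ell_{2,1}=-x_1\beta$. Then $\bar z=0$ is still an OLNE, and stage $1$ still returns $\beta=x_1$. At stage $0$ player~1 minimizes $\frac32\alpha^2+2\alpha$, which gives the offset $-2/3$.

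\subsection{Convexity and the Order of the Bound}
Assumption~\ref{ass} cannot simply be dropped from Theorem~\ref{thm:main}. Take one player with $x_1=u_0$, stage costs $-x_0u_0$ and $(x_1-u_1)^2$, and constraints $u_0,u_1\ge0$. Condition (b) holds, $F_0=F_1=2$, and the Newton policy is zero. From $x_0=\epsilon$, playing $u_0=u_1=\theta$ for a small fixed $\theta>0$ gains $\theta\epsilon$.

The exponent $2$ cannot be improved. Take one player, $T=0$, cost $\frac12(x_0+u_0)^2$ and constraint $u_0\le0$. Assumption~\ref{ass} and condition (b) hold, and the Newton policy is zero. From $x_0=\epsilon$, playing $u_0=-\epsilon$ gains $\epsilon^2/2$.

\section{Conclusion and Extensions}\label{sec:concl}
We considered games with affine dynamics and polyhedral constraints, and affine policies that keep the active constraints tight. Under playerwise convexity, such a policy is a local feedback $O(\epsilon^2)$-Nash equilibrium exactly when no player has a feasible descent direction at the nominal trajectory against the others' policies. An OLNE need not have this property, so the test of Lemma~\ref{lem:test} should be run before the Newton policy is treated as an equilibrium. With nonlinear dynamics or constraints, differences of trajectories need not lie in a fixed cone, and we leave that case open.

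\appendix
\section{Auxiliary Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{(a) implies (b).} In \eqref{eq:fne}, take $t=0$, $x_0=\bar x_0$ and constant policies $\psi_{n,k}\equiv u_{n,k}$, and let $\epsilon\to0$.

\smallskip
\emph{(b) implies (c).} Let $d\in\C_n$. If player $n$ plays $\bar u_{n,0:}+\theta\,\delta u_{n,0:}$ against $\phi_{-n}$, the trajectory is $\bar z+\theta d$. For small $\theta>0$ it is feasible, by \eqref{eq:cone_act} and the slack in the inactive rows. Hence $J_n(\bar z+\theta d)\ge J_n(\bar z)$, and differentiating at $\theta=0$ gives (c).

\smallskip
\emph{(c) implies (a).} Fix $n$, $t$ and $x_t$ with $\norm{x_t-\bar x_t}\le\epsilon$, and let $y$ be the trajectory of $\phi$ from $x_t$.

We begin with feasibility. By \eqref{eq:policy}, $y-\bar z$ is a linear function of $x_t-\bar x_t$, so $\norm{y-\bar z}\le\kappa\epsilon$ for a constant $\kappa$. Also by \eqref{eq:policy}, $y$ satisfies the active rows with equality. It satisfies the inactive rows when $\epsilon$ is small.

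Now let $z$ be any feasible trajectory from the same $x_t$ along which the other players follow $\phi_{-n}$. We claim that
\begin{equation}\label{eq:key}
z-y\in\C_n .
\end{equation}
The two vectors agree before stage $t$ and have the same state at stage $t$. From then on they obey the same affine dynamics and the same affine policies $\phi_{-n}$. Subtracting gives \eqref{eq:cone_dyn} and \eqref{eq:cone_others}. The active rows hold for $z$ and are tight for $y$, so subtracting also gives \eqref{eq:cone_act}.

By (c) and Assumption~\ref{ass}, Lemma~\ref{lem:approx} below applies to $J_n$ and $\C_n$. Since there are finitely many $n$ and $t$, its constants $r,L,\mu$ and the constant $\kappa$ can be chosen to serve them all. Choose $\epsilon_0$ so that $y$ is feasible and within distance $r$ of $\bar z$ whenever $\epsilon\le\epsilon_0$. If $\norm{z-\bar z}\le r$, then \eqref{eq:key} and the lemma give
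\[
J_n(y)\le J_n(z)+\frac{L^2\kappa^2}{2\mu}\,\epsilon^2 ,
\]
which is \eqref{eq:fne}. \qed

\subsection{A Lemma on Optimization Approximation}

\begin{lemma}\label{lem:approx}
Let $J$ be twice continuously differentiable near $\bar z$, and let $\C$ be a closed cone. Suppose that $\nabla J(\bar z)^\top d\ge0$ and $d^\top\nabla^2J(\bar z)\,d>0$ for all nonzero $d\in\C$. Then there are $r,L,\mu>0$ such that
\[
J(y)\le J(z)+\frac{L^2}{2\mu}\norm{y-\bar z}^2
\]
whenever $y$ and $z$ are within distance $r$ of $\bar z$ and $z-y\in\C$.
\end{lemma}

\begin{proof}
The unit vectors of $\C$ form a compact set and $\nabla^2J$ is continuous. So there are $r,L,\mu>0$ such that, on the ball of radius $r$ about $\bar z$, we have $\norm{\nabla^2J}\le L$ and $d^\top\nabla^2J\,d\ge\mu\norm{d}^2$ for all $d\in\C$. Put $d=z-y$. Taylor's theorem on the segment from $y$ to $z$, followed by $\nabla J(\bar z)^\top d\ge0$, gives
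\begin{align*}
J(z)-J(y)&\ge\nabla J(y)^\top d+\tfrac{\mu}{2}\norm{d}^2\\
&\ge\bigl(\nabla J(y)-\nabla J(\bar z)\bigr)^\top d+\tfrac{\mu}{2}\norm{d}^2\\
&\ge-L\norm{y-\bar z}\norm{d}+\tfrac{\mu}{2}\norm{d}^2
\;\ge\;-\frac{L^2}{2\mu}\norm{y-\bar z}^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ol}}\label{app:ol}
Define $\C_n^0$ by \eqref{eq:cone}, with \eqref{eq:cone_others} replaced by $\delta u_{-n,k}=0$. For $d\in\C_n^0$ and small $\theta>0$, the trajectory $\bar z+\theta d$ is an open-loop deviation of player $n$ that is feasible for Problem~\ref{prob:tight}. The OLNE property therefore gives $\nabla J_n(\bar z)^\top d\ge0$. Since the dynamics are affine, the Hessian hypothesis gives $d^\top\nabla^2J_n(\bar z)\,d>0$ for nonzero $d\in\C_n^0$.

Let $y$ be as in Appendix~\ref{app:main}. It is feasible for small $\epsilon$, keeps the active rows tight, and satisfies $\norm{y-\bar z}\le\kappa\epsilon$. If $z$ is a feasible trajectory from $x_t$ along which the others play $u^\phi_{-n,t:}$, the subtraction that proved \eqref{eq:key} gives $z-y\in\C_n^0$. Lemma~\ref{lem:approx} applied to $J_n$ and $\C_n^0$ gives the bound. \qed

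\end{document}
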